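# Does Longer-Lived Content Shrink the Contributing Elite?

Claude

*Autonomous unpublished manuscript*

## Abstract

Ramachandran and Chaintreau observed that news with a longer shelf life is brought into a social network by a smaller fraction of its audience. They proposed a game of *perishable public goods* to explain this. We ask whether the observation is a theorem of that game, and for which measure of concentration.

It is, for essentially one measure. On every undirected network, the Theil index of contributions is nondecreasing in shelf life along each branch of stable equilibria, and between any two shelf lives at which the equilibrium is unique. Among continuous, symmetric, scale- and replication-invariant indices, only nondecreasing functions of the Theil index have this property. The Lorenz curve, in contrast, is free. Over a compact range of shelf lives, every continuous path of Lorenz curves is approximated by the unique equilibria of some network, for a suitable cost coefficient. We also determine exactly which joint paths of Lorenz curve and Theil index can be approximated in this way.

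## 1. Introduction

Few users of a social network look for new content, and the rest read what those few find. Studying news links on Twitter, Ramachandran and Chaintreau [17] found that this minority is smaller for sources whose articles stay relevant longer. They measured it with Lorenz curves and with the fraction of the audience that produces 90% of the volume.

To account for the trend, they introduced a game in which information is shared with neighbors and expires after a time $\tau$. Their analysis treats short and long shelf lives, through uniqueness of equilibrium and instability of the symmetric equilibrium. The trend itself is examined by simulation.

We want to know what the model predicts about concentration when nothing is known about the network. Does a longer shelf life always increase specialization? Does the answer depend on how specialization is measured? We obtain the following results for undirected networks and the polynomial costs of [17].

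1. **The Theil index of effort rises with shelf life.** This holds along stable branches of equilibria, and across potential-maximizing equilibria, which include all unique ones. The increase is strict unless everyone contributes equally. For potential maximizers, the index can be computed from the curve of mean effort, without seeing the network (Section 4.1).

2. **No other index does.** Consider any continuous, symmetric, scale- and replication-invariant index. If it never falls while the equilibrium is unique, it is a nondecreasing function of the Theil index (Section 4.3).

3. **Nothing else constrains the Lorenz curve of a large network.** Prescribe continuous paths of Lorenz curves and Theil indices over a compact range of shelf lives. A single network, with a cost coefficient chosen along with it, approximates both exactly when the prescribed index is nondecreasing and at least that of the prescribed curve. If only the curves are prescribed, every path can be approximated (Sections 4.4 and 4.5).

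So the model does predict a shrinking elite, but the statistics used to observe it can move in any direction. This requires no multiplicity of equilibria: our networks have one equilibrium, which is stable, throughout the range. To our knowledge, neither the law nor its converses have been considered before.

## 2. How small is an elite?

Let $x\in(0,\infty)^n$ be a vector of contributions, with total $S$ and shares $p_i=x_i/S$. Its *Lorenz curve* $\Lambda(q)$ is the share of the top fraction $q$ of players, interpolated linearly. More generally, a Lorenz curve is any continuous, concave, nondecreasing $\Lambda:[0,1]\to[0,1]$ with $\Lambda(0)=0$ and $\Lambda(1)=1$. We compare such curves in the uniform norm.

The *90%-volume fraction* of [17] is $\Lambda^{-1}(0.9)$, and the Gini coefficient is $2\int\Lambda-1$. The *Theil index* [19] is
$$T(x)=\sum_i p_i\log(np_i)=\int_0^1\Lambda'\log\Lambda'=:T(\Lambda).$$
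The quantity $ne^{-T}$ is an effective number of contributors: it equals $k$ when $k$ players split the work equally. These definitions extend to positive functions on a finite measure space.

**Definition 1.** An *index* is a function $\mathcal I:\bigcup_n(0,\infty)^n\to\mathbb R$ that is continuous for each $n$ and is unchanged by permuting coordinates, by rescaling the vector, and by repeating every coordinate the same number of times.

## 3. The model

### 3.1 Utilities and equilibria

Let $G$ be a simple undirected graph on $n$ players, and let $B$ be its adjacency matrix plus the identity. In the game of [17], player $i$ searches at rate $y_i\ge0$ and receives
$$U_i=1-e^{-\tau(By)_i}-\frac{\theta}{\alpha+1}\,y_i^{\alpha+1}.$$
Here $\tau>0$ is the shelf life and $\theta>0$ is the cost coefficient. The exponent $\alpha>0$ is fixed throughout.

Each $U_i$ is strictly concave in $y_i$ and has positive derivative at $0$. The Nash equilibria are therefore the solutions of $\theta y_i^\alpha=\tau e^{-\tau(By)_i}$. Put
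$$x=\frac{\tau y}{\alpha},\qquad t=\log\frac{\tau^{1+1/\alpha}}{\alpha\,\theta^{1/\alpha}}.$$
The equilibrium condition becomes
$$\log x_i+(Bx)_i=t\qquad\text{for all }i.\tag{1}$$
We call $t$ the *level*. It increases with $\tau$, and changing $\theta$ shifts it by a constant. The vectors $x$ and $y$ have the same shares.

### 3.2 Potential and stability

The solutions of (1) are the critical points of the potential
$$\Phi_t(x)=\sum_i x_i(1+t-\log x_i)-\tfrac12x^\top Bx .$$
Its Hessian is $-H$, where $H=\operatorname{diag}(1/x_i)+B$.

**Definition 2.** An equilibrium is *stable* if $H$ is positive definite.

This is linear stability for continuous-time best response, whose Jacobian is $-\operatorname{diag}\big(x_i/(1+x_i)\big)H$.

**Lemma 1.** *The potential attains its maximum, and every maximizer is an equilibrium. If all equilibria at level $t$ are stable, there is exactly one.*

*Proof.* The potential is continuous on the closed orthant and tends to $-\infty$ at infinity. Its $i$-th partial derivative tends to $+\infty$ as $x_i\to0$, so maximizers are interior.

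Equilibria are the fixed points of $x\mapsto(e^{t-(Bx)_i})_i$, which maps $[0,2e^t]^n$ into its interior. A stable one has fixed-point index $\operatorname{sign}\det(\operatorname{diag}(x)H)=+1$, and the indices sum to $1$. ∎

In particular, a unique equilibrium maximizes the potential.

### 3.3 A first example

Lorenz curves need not rise with shelf life, even with four players. Take an isolated player and a path on three vertices. Let $a$, $b$ and $c$ be the values of $x$ at the isolated player, each leaf, and the center.

By (1), $c=be^{-b}$ and $t=\log b+b+be^{-b}$. The last expression increases in $b$, so the equilibrium is always unique. Also $c=(a-b)+\log(a/b)$. Hence $a>b$, and $c<2(a-b)$ once $b\ge1$.

The top contributor's share $a/(a+2b+c)$ then exceeds $1/3$. It tends to $1/3$ as $t\to\infty$, so it must decrease somewhere.

## 4. Shelf Life and Specialization

### 4.1 A law for every undirected network

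**Theorem 2 (Longer Shelf Life Raises the Theil Index).** *Let $G$ be any undirected graph.*

*(a) Along a continuous branch $x(t)$ of stable equilibria,*
$$\frac{dT}{dt}=\frac{(\mathbf 1^\top H^{-1}\mathbf 1)(x^\top Hx)}{(\mathbf 1^\top x)^2}-1\ \ge0,$$
*with equality exactly when all efforts are equal.*

*(b) If $t<t'$ and $x,x'$ maximize $\Phi_t,\Phi_{t'}$, then $T(x)\le T(x')$. Equality holds only if both vectors are constant. This applies in particular when the equilibrium is unique at both levels.*

*Proof.* Multiplying (1) by $x_i$ and summing gives $x^\top Bx=S\,(t-\log(S/n)-T)$. It also gives $\Phi_t=S+\frac12x^\top Bx$. So every equilibrium satisfies
$$T=2+t-\log(S/n)-2\Phi_t/S,\qquad 2\Phi_t-S=x^\top Hx.\tag{2}$$

(a) By the implicit function theorem the branch is smooth, with $\dot x=H^{-1}\mathbf 1$. Since $x$ is a critical point, $\frac{d}{dt}\Phi_t(x(t))=S$. Differentiating (2) yields
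$$\dot T=\dot S\,(2\Phi_t-S)/S^2-1,$$
which is the stated formula. It is nonnegative by Cauchy–Schwarz, and it vanishes exactly when $Hx=(1+t)\mathbf 1-\log x$ is proportional to $\mathbf 1$.

(b) Write $x=Sp$ and $x'=S'p'$. Since $\Phi_{t'}(z)-\Phi_t(z)=(t'-t)\sum z_i$, optimality gives $S'\ge S$. If $S'=S$, then $x$ maximizes both potentials and solves (1) at two levels, which is impossible. So $S'>S$. Now
$$\Phi_t(Sp)=S\big(1+t-\log(S/n)\big)-S^2\Big(\frac{T(p)}S+\frac{p^\top Bp}2\Big).$$
Thus $p$ minimizes the last bracket over the simplex, and $p'$ minimizes it with $S'$ in place of $S$. Adding the two optimality inequalities gives
$$\big(T(p')-T(p)\big)\Big(\frac1S-\frac1{S'}\Big)\ge0 .$$
In case of equality, $p$ solves both problems. Then $\log p+SBp$ and $\log p+S'Bp$ are constant vectors, so $p$ is constant and $T(p')=T(p)=0$. ∎

Constant equilibria exist only on regular graphs, so the increase is strict on every other network.

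**Corollary 3 (Volume Determines Concentration).** *Suppose a potential maximizer is played at each shelf life, with mean effort $\bar y(\tau)$. On every undirected network,*
$$T(\tau)=2+\log\frac{(\tau/\theta)^{1/\alpha}}{\bar y(\tau)}-\frac{2(\alpha+1)}{\alpha\,\tau\,\bar y(\tau)}\int_0^\tau\bar y .$$

*Proof.* The function $t\mapsto\max\Phi_t$ is convex and has subgradient $S(t)$. It tends to $0$ as $t\to-\infty$, because $x_i\le e^t$. It therefore equals $\int_{-\infty}^tS$. Substitute this in (2) and return to the original variables. ∎

Theorem 2 also bears on the tuning problem that [17] considers for symmetric graphs. Let $\gamma=\sum_ip_i\,\tau(By)_i$ be the effort-weighted mean number of fresh items a player holds. Part (a) can be rewritten as
$$\frac{d\log\bar y}{d\log\tau}=\frac{1-\gamma+(\alpha+1)\dot T}{\alpha+\gamma}.$$
At a stable equilibrium of any undirected network, lengthening shelf life therefore raises total effort as long as $\gamma<1$.

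The inequalities of Theorem 2 hold, with the same proof, for any symmetric nonnegative $B$ and individual costs $\theta_i$. One replaces $T$ by $\sum p_i\log(p_i/\pi_i)$, where $\pi$ is the probability vector proportional to $\theta_i^{-1/\alpha}$.

Symmetry of $B$ cannot be dropped. Take $N$ sources, $N^2$ relays who follow all sources, $N^3$ readers who follow all relays, and $N^3$ isolated players. This directed graph is acyclic, so its equilibrium is unique. Let $N\to\infty$.

- At $t=-\log N$, sources and isolated players have $x\sim1/N$, relays have $x\sim1/(eN)$, and readers have exponentially small $x$. So $T\to\log2$.
- At $t=0$, relays have exponentially small $x$, and everyone else behaves asymptotically like an isolated player. So $T\to0$.

### 4.2 From weighted populations to graphs

For the converses we design weighted populations and then turn them into simple graphs.

A *population* is a finite disjoint union $\Omega$ of intervals, with a finite measure $\nu$ of positive density and a bounded, symmetric, measurable kernel $K\ge0$. A *solution* at level $t$ is a positive bounded function $u$ with
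$$\log u(\omega)+\int K(\omega,\omega')u(\omega')\,d\nu(\omega')=t\qquad\text{for all }\omega .$$
It is *stable* if, for every nonzero $f\in L^2(\nu)$,
$$Q(f):=\int f^2u\,d\nu+\iint K(\omega,\omega')\,(fu)(\omega)\,(fu)(\omega')\,d\nu\,d\nu>0 .$$

**Lemma 4.** *Suppose all solutions of a population at levels in $[t_0,t_1]$ are stable. Then there are connected graphs $G_j$ and constants $b_j$ with the following properties.*

*(i) For each $t\in[t_0,t_1]$, the graph $G_j$ has a unique equilibrium $x_j(t)$ at level $t-b_j$, and it is stable.*

*(ii) Let $t_j\to t$ in $[t_0,t_1]$, possibly along a subsequence. Along a further subsequence, suitable multiples of $x_j(t_j)$, viewed as step functions, converge in $L^2$ to a solution at level $t$. Their Lorenz curves and Theil indices converge to those of that solution.*

*(iii) If $K$ is constant on the blocks formed by $m$ intervals of equal measure, then $x_j(t)$ is constant on the $m$ corresponding equal groups of vertices.*

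*Proof.* Move the total mass of $\nu$ into $K$ and reparametrize, so that $\nu$ is Lebesgue measure on $[0,1]$. Fix $\kappa>\sup K$. For a graph on $n$ vertices, let $K_G$ be the kernel equal to $\kappa B_{il}$ on cell $(i,l)$ of the $n\times n$ grid.

Then $x$ solves (1) at level $t-\log(n/\kappa)$ exactly when the step function $u=nx/\kappa$ solves $\log u+K_Gu=t$. Moreover $x$ is stable if $I+\sqrt uK_G\sqrt u$ is positive definite.

*The graphs.* We need $K_{G_j}\to K$ in operator norm. Suppose first that $K$ takes values $\kappa w_{gg'}$ on $m\times m$ equal blocks. Use the vertex set $\{1,\dots,m\}\times\mathbb Z_N$ with $N$ odd, and join $(g,i)$ to $(g',l)$ when $l-i\in D_{gg'}=-D_{g'g}$.

For $g<g'$, put each residue in $D_{gg'}$ independently with probability $w_{gg'}$. For $g=g'$, do the same with each nonzero pair $\{\pm a\}$. Then add $0$ to the sets of the first kind and $\pm1$ to those of the second, which makes the graph connected.

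Each block of $B$, minus the constant matrix $w_{gg'}$, is circulant. Its eigenvalues are sums of at most $N$ independent bounded centered variables, plus $O(1)$. By Hoeffding's inequality they are all $O(\sqrt{N\log N})$ with high probability. So the graphs can be chosen with $\|K_G-K\|\to0$. A general $K$ is the $L^2$ limit of its block averages, and we take a diagonal sequence.

*The limit.* Let $u_j$ come from any equilibrium of $G_j$, with levels $t_j\to t$. The equation confines all $u_j$ to a fixed compact subset of $(0,\infty)$. Pass to a weak limit $u$. Since $K$ is a compact operator, $K_{G_j}u_j\to Ku$ in $L^2$. Hence $u_j=\exp(t_j-K_{G_j}u_j)$ converges in $L^2$, and $u$ is a solution. This gives (ii).

It follows that $\sqrt{u_j}K\sqrt{u_j}\to\sqrt uK\sqrt u$ in Hilbert–Schmidt norm. So $\sqrt{u_j}K_{G_j}\sqrt{u_j}$ has the same limit in operator norm. The operator $I+\sqrt uK\sqrt u$ is positive definite and a compact perturbation of the identity, so it is bounded below by a positive constant. The equilibria along our subsequence are therefore eventually stable.

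The equilibria were arbitrary, so only finitely many $G_j$ have an equilibrium in the range that is not stable. Discard those graphs and apply Lemma 1 to get (i). Finally, (iii) follows from uniqueness, since rotation of $\mathbb Z_N$ is an automorphism. ∎

### 4.3 No other index obeys the law

**Theorem 5 (Only the Theil Index Is Monotone).** *Fix $\alpha$ and $\theta$. For an index $\mathcal I$, the following are equivalent.*

*(a) Whenever a connected graph has a unique equilibrium, which is stable, at every shelf life in an interval, $\mathcal I$ of that equilibrium is nondecreasing on the interval.*

*(b) $\mathcal I=F\circ T$ for a nondecreasing function $F$.*

*Proof.* Theorem 2 shows that (b) implies (a). Assume (a).

*Step 1: if positive probability vectors $p,p'\in\mathbb R^m$ satisfy $(p'-p)^\top\log p>0$, then $\mathcal I(p)\le\mathcal I(p')$.*

Put $a=c\mathbf 1-\log p$ and $a'=c'\mathbf 1-S^{-1}\log p'$. Fix $S>1$ so large that $(a'-a)^\top(p'-p)>0$; this quantity does not depend on $c$ or $c'$.

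Choose $c'-c$ so that the $2\times2$ matrix $\Gamma=[a,a']^\top[p,p']$ is symmetric. Raising $c$ and $c'$ together adds a constant to every entry of $\Gamma$. Since $\Gamma_{11}+\Gamma_{22}-2\Gamma_{12}>0$, this eventually makes $\Gamma$ positive definite. For large $C$, the matrix
$$K=[a,a']\,\Gamma^{-1}[a,a']^\top+C\,\mathbf 1\mathbf 1^\top$$
is positive semidefinite with positive entries. It satisfies $Kp=a+C\mathbf 1$ and $Kp'=a'+C\mathbf 1$.

View $K$ as a population on $m$ intervals of measure $1$. All its solutions are block constant and stable. Both $z=p$ and $z'=Sp'$ are solutions, at some levels $t$ and $t'$. Any two distinct solutions satisfy
$$(t'-t)\,\mathbf 1^\top(z'-z)=(z'-z)^\top(\log z'-\log z)+(z'-z)^\top K(z'-z)>0 .$$
So each level has at most one solution, and here $t<t'$.

Apply Lemma 4 on $[t,t']$. Assumption (a) gives $\mathcal I(x_j(t))\le\mathcal I(x_j(t'))$. Parts (ii) and (iii) of the lemma, with Definition 1, let us pass to the limit.

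*Step 2: if $T(p)<T(p')$, then $\mathcal I(p)\le\mathcal I(p')$.*

Replicate both vectors to a common dimension $m\ge2$. By symmetry and continuity we may assume that both have strictly decreasing entries. So does $e_\lambda=(1-\lambda)\log p+\lambda\log p'$ for $\lambda\in[0,1]$.

The Theil index of $\exp(\beta e_\lambda)$ increases from $0$ to $\log m$ as $\beta$ runs over $(0,\infty)$. Its derivative is $\beta$ times the variance of $e_\lambda$ under the corresponding shares, which is positive. The implicit function theorem gives a smooth path $p_\lambda\propto\exp(\beta(\lambda)e_\lambda)$ of probability vectors from $p$ to $p'$ along which $T$ is affine. Thus
$$\dot p_\lambda^\top\log p_\lambda=T(p')-T(p)>0 .$$
Step 1 now applies to consecutive points of a fine enough subdivision.

*Step 3.* Suppose $T(p)=T(p')$, again in a common dimension $m\ge2$. Since $T$ is strictly convex, $p'$ is a limit of vectors with larger Theil index. Step 2 and continuity give $\mathcal I(p)\le\mathcal I(p')$, and exchanging roles gives equality. ∎

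### 4.4 Which paths of concentration occur?

**Definition 3.** Let $\tau\mapsto\Lambda_\tau$ be a continuous path of Lorenz curves on $[\tau_0,\tau_1]\subset(0,\infty)$, and let $R$ be a continuous real function on that interval. The pair $(\Lambda,R)$ is *attainable* if, for every $\delta>0$, there are a connected graph and a coefficient $\theta$ such that at every $\tau\in[\tau_0,\tau_1]$:

- the equilibrium is unique and stable;
- its Lorenz curve is within $\delta$ of $\Lambda_\tau$;
- its Theil index is within $\delta$ of $R(\tau)$.

The path $\Lambda$ alone is attainable if the first two requirements can be met.

Choosing $\theta$ amounts to multiplying all shelf lives by one constant.

**Theorem 6 (Characterization of Attainable Paths).** *The pair $(\Lambda,R)$ is attainable if and only if $R$ is nondecreasing and $R(\tau)\ge T(\Lambda_\tau)$ for all $\tau$. Every continuous path $\Lambda$ is attainable on its own.*

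The last statement is compatible with Theorem 2 because a tiny group can hold a tiny share of the effort and still carry much of the Theil index. The following construction, proved in Section 4.5, exploits this.

**Proposition 7.** *Let $J=[t_0-1,t_1+1]$. For $\xi\in J$, let $v_\xi$ be a positive probability density on $[0,1]$ that is constant on $m$ equal intervals and depends smoothly on $\xi$. Let $R$ be smooth on $J$, with $R'>0$ and $R(\xi)\ge T(v_\xi)$.*

*For every small $\varepsilon>0$ there is a population with the following property. Every solution at every level $t\in[t_0,t_1]$ is stable, has Lorenz curve within $O(\varepsilon)$ of that of $v_t$, and has Theil index $R(t)+O(\varepsilon\log(1/\varepsilon))$.*

*Proof of Theorem 6.* Suppose the pair is attainable. By Theorem 2(b), $R$ is a uniform limit of nondecreasing functions. Uniform convergence of concave functions implies almost everywhere convergence of their derivatives. Since $v\log v\ge-1/e$, Fatou's lemma gives $T(\Lambda_\tau)\le R(\tau)$.

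Conversely, index the paths by the level $t\in[t_0,t_1]$ computed with $\theta=1$. We make four arbitrarily small changes.

1. Interpolate each $\Lambda_t$ linearly at the multiples of $1/m$, and let $v_t$ be the derivative. The family $\{\Lambda_t\}$ is compact, hence equicontinuous, so the error is uniformly small for large $m$.
2. Mix $v_t$ with a little of the constant density, to make it positive.
3. Extend $v$ and $R$ by constants outside $[t_0,t_1]$, and mollify both in $t$ with the same kernel.
4. Add to $R$ a small positive multiple of $t-t_0+1$.

By Jensen's inequality, each change preserves $T(v_t)\le R(t)$. If no $R$ was prescribed, take $R\equiv\log m$ after the first change.

Now apply Proposition 7 with small $\varepsilon$, and then Lemma 4. Part (ii) of the lemma allows arbitrary sequences $t_j$, so the approximation is uniform in $t$ for large $j$. The choice $\theta=e^{\alpha b_j}$ produces the required shift of level. ∎

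**Corollary 8.** *In the sense of Definition 3, the 90%-volume fraction can approximate any continuous function $q:[\tau_0,\tau_1]\to(0,0.9]$. The Gini coefficient can approximate any continuous function $g:[\tau_0,\tau_1]\to[0,1)$.*

*Proof.* For the first claim, take the Lorenz curve with two linear pieces meeting at $(q(\tau),0.9)$. Its slopes are at least $0.1$, so an error $\delta$ in the curve moves the fraction by at most $10\delta$. For the second, take $\Lambda_\tau(z)=z^{(1-g(\tau))/(1+g(\tau))}$. ∎

Our networks are very large, and to some extent they have to be. Let $D=\max_q(\Lambda(q)-q)=\sum_i(p_i-1/n)_+$. For $p_i>1/n$ we have $p_i\log(np_i)\le(p_i-1/n)(1+\log n)$, so $T\le D(1+\log n)$. By Theorem 2, a network whose unique equilibrium has Theil index $T_0$, and later comes within $\delta$ of equality, needs at least $e^{T_0/\delta-1}$ players.

### 4.5 Proof of Proposition 7

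The population has two parts. The *audience* has types $g\in[0,1]$ and contains almost everyone. The *clock* has types $\xi\in J$. Clock types far apart discourage each other strongly, so clock effort concentrates near one point $s$. A clock at $s$ induces the profile $v_s$ in the audience, and the audience's reaction forces $s\approx t$.

Write $h(\xi)=T(v_\xi)$ and $M=\varepsilon^{-6}$. Define
$$k(g,\xi)=c-R(\xi)-\log v_\xi(g),\qquad V(\xi)=\varepsilon^{-1}-c+2h(\xi),$$
$$P(\xi)=\varepsilon^{-1}+h(\xi)-R(\xi)-\varepsilon^2\int_{t_0}^\xi\big(\eta+R(\eta)\big)R'(\eta)\,d\eta ,$$
where the constant $c$ makes $k\ge0$. The measure $\nu$ is $\exp(\varepsilon^{-2}+c)\,dg$ on the audience and $\varepsilon\exp(P(\xi)/\varepsilon)\,d\xi$ on the clock. The kernel is
$$K(g,\tilde g)=\frac1{\varepsilon^2},\qquad K(g,\xi)=\frac{k(g,\xi)}\varepsilon,\qquad K(\xi,\tilde\xi)=\frac{V(\xi)+V(\tilde\xi)}{2\varepsilon^2}+\frac{M(\xi-\tilde\xi)^2}{2\varepsilon}.$$
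It is nonnegative for small $\varepsilon$. All implied constants below depend only on $v$, $R$, $c$ and $J$.

Take any solution $u$ at a level $t\in[t_0,t_1]$. Write $u\,d\nu$ as $Zp(g)\,dg$ on the audience and $\varepsilon r\mu(\xi)\,d\xi$ on the clock, where $p$ and $\mu$ are probability densities. The symbols $\langle\cdot\rangle$, $\operatorname{Var}$ and $\operatorname{Cov}$ refer to $p$, and $\mathbb E$ refers to $\mu$. Primes denote derivatives in the clock variable. Put
$$s=\mathbb E\xi,\qquad d=\xi-s,\qquad \sigma^2=\mathbb Ed^2,\qquad \rho=r-1,$$
$$w(\xi)=Z\langle k(\cdot,\xi)\rangle+\tfrac r2V(\xi)-P(\xi).$$
The equations for $u$ read
$$\log(Zp(g))=t+c-\varepsilon^{-2}(Z-1)-r\,\mathbb Ek(g,\cdot),\tag{3}$$
$$\log(r\mu(\xi))=t-\varepsilon^{-1}\big(w(\xi)+\tfrac r2\mathbb EV\big)-\tfrac12Mr\,(d^2+\sigma^2).\tag{4}$$

**Step 1: the clock is concentrated.** Since $k\ge0$, equation (3) gives $Z\le\exp(t+c-\varepsilon^{-2}(Z-1))$, so $Z\le2$. If $r\ge2$, then (4) gives $r\mu\le\exp(t-\varepsilon^{-2}/2)$ on $J$, which is impossible for a probability density $\mu$. Hence $r\le2$, and the first four derivatives of $w$ are $O(1)$.

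By (4),
$$\mu(\xi)=\mu(s)\exp\Big(-\frac{w(\xi)-w(s)}\varepsilon-\frac{Mr}2d^2\Big).\tag{5}$$
Integrating over the part of $J$ where $|d|\le M^{-1/2}$ gives $\mu(s)=O(M^{1/2})$. Jensen's inequality and (5) give
$$-\log|J|\le\mathbb E\log\mu=\log\mu(s)-\tfrac12Mr\sigma^2+O(\varepsilon^{-1}).$$
So $Mr\sigma^2$ and $|\log\mu(s)|$ are both $O(\varepsilon^{-1})$. Equation (4) at $\xi=s$ now reads $\log r+\varepsilon^{-2}\rho=O(\varepsilon^{-1})$. The two terms on the left have the same sign, so $\rho=O(\varepsilon)$.

Returning to (5), we obtain $\mu(\xi)=O\big(\mu(s)e^{-Md^2/4}\big)$. Consequently
$$\mu(s)\asymp M^{1/2},\qquad\mu(\xi)=O\big(M^{1/2}e^{-Md^2/4}\big),\qquad\sigma\asymp\varepsilon^3,\qquad\mathbb Ed^4=O(\sigma^4).\tag{6}$$
In particular, $\mathbb E\phi=\phi(s)+O(\varepsilon^6)$ whenever $\phi''=O(1)$.

**Step 2: the audience follows the clock.** From now on, $k$, $h$, $R$ and their derivatives are evaluated at $s$ unless they appear inside $\mathbb E$ or an argument is shown. Let $\psi(r,s)=\log\int v_s^r\,dg$. Then $\psi(1,s)=0$ and $\partial_r\psi(1,s)=h$. Equation (3) gives
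$$p=v_s^{\,r}\,e^{-\psi(r,s)}\big(1+O(\varepsilon^6)\big)\tag{7}$$
and $\log Z+\varepsilon^{-2}(Z-1)=t+R+O(\varepsilon)$. Therefore
$$Z=1+\varepsilon^2(t+R)+O(\varepsilon^3).\tag{8}$$

It follows that $Z\langle k\rangle=c-R-h+O(\varepsilon)$. The definitions of $V$ and $P$ then give $w(s)+\frac r2\mathbb EV=\rho/\varepsilon+O(\varepsilon)$. By (4) and (6), the left side is $O(\varepsilon\log(1/\varepsilon))$. Hence $\rho=O(\varepsilon^2\log(1/\varepsilon))$, so both $\rho^2$ and $\varepsilon^2\rho$ are $O(\varepsilon^3)$.

Let $\ell=\log v_s$. By (7), up to errors $O(\varepsilon^6)$,
$$\partial_s\psi=r\langle\ell'\rangle,\qquad\partial_s^2\psi=r\langle\ell''\rangle+r^2\operatorname{Var}\ell' .$$
Expanding at $r=1$ shows that these two derivatives equal $\rho h'+O(\rho^2)$ and $\rho h''+O(\rho^2)$. Thus
$$\langle k'\rangle=-R'-\rho h'+O(\varepsilon^3),\qquad\langle k''\rangle-r\operatorname{Var}k'=-R''-\rho h''+O(\varepsilon^3).$$
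Substitute these and (8) into the derivatives of $w$. The terms involving $h$ cancel, leaving
$$w'(s)=\varepsilon^2(s-t)R'+O(\varepsilon^3),\tag{9}$$
$$w''(s)-rZ\operatorname{Var}k'=\varepsilon^2\big[(s-t)R''+R'+(R')^2\big]+O(\varepsilon^3).\tag{10}$$

**Step 3: the clock shows the level.** Let $\xi_-<\xi_+$ be the endpoints of $J$. For smooth $\phi$, integration by parts in (5) gives
$$\big[\phi\mu\big]_{\xi_-}^{\xi_+}=\mathbb E\phi'-\mathbb E\big[\phi\cdot(w'/\varepsilon+Mrd)\big].\tag{11}$$
Taking $\phi=1$ and using (9),
$$\mu(\xi_-)-\mu(\xi_+)=\varepsilon(s-t)R'+O(\varepsilon^2).$$
If $s\ge t$, then $s-\xi_-\ge1$, so $\mu(\xi_-)$ is exponentially small by (6). Since $R'$ is bounded below, $s-t=O(\varepsilon)$. The case $s\le t$ is symmetric. Hence
$$s=t+O(\varepsilon).\tag{12}$$

Both boundary terms in (11) are now exponentially small. Take $\phi=d$ and use $\mathbb E[d\,w']=\sigma^2w''(s)+O(\sigma^3)$. This gives
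$$\varepsilon(\sigma^{-2}-Mr)=w''(s)+O(\varepsilon^3).\tag{13}$$
Take $\phi=d^2-\sigma^2$ and use $\mathbb E[\phi w']=O(\sigma^3)$. This gives
$$\mathbb Ed^3=O(\sigma^5/\varepsilon)=O(\sigma^4).\tag{14}$$

**Step 4: the solution is stable.** For a test function equal to $\varphi$ on the audience and $f$ on the clock, put $\chi(g)=r\,\mathbb E[k(g,\cdot)f]$. Then
$$\begin{aligned}Q={}&Z\langle\varphi^2\rangle+\varepsilon^{-2}Z^2\langle\varphi\rangle^2+2Z\langle\varphi\chi\rangle\\&+\varepsilon r\,\mathbb Ef^2+r^2\,\mathbb Ef\;\mathbb E[Vf]+\varepsilon r^2M\big(\mathbb Ef\;\mathbb E[d^2f]-(\mathbb E[d\,f])^2\big).\end{aligned}$$
If $f=0$ and $\varphi\ne0$, this is positive. In general, minimizing separately over the mean and the centered part of $\varphi$ bounds the first line below by $-Z\operatorname{Var}\chi-\varepsilon^2\langle\chi\rangle^2$.

Decompose $f=f_0+f_1d/\sigma^2+f_\perp$ orthogonally in $L^2(\mu)$, so that $\mathbb Ef=f_0$ and $\mathbb E[d\,f]=f_1$. Put $f_2=\|f_\perp\|$ and $N^2=f_0^2+f_1^2+f_2^2$. Then $\mathbb Ef^2=f_0^2+f_1^2/\sigma^2+f_2^2$.

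By (6) and (14), $\mathbb E[d^2f]=O(\sigma^2N)$. If $\phi''=O(1)$, then Taylor's formula and Cauchy–Schwarz give
$$\mathbb E[\phi f]=\phi(s)f_0+\phi'(s)f_1+O(\varepsilon^3N).$$
Applying this to $V$ and to $k(g,\cdot)$, we find
$$Q\ge a_{00}f_0^2+a_{01}f_0f_1+a_{11}f_1^2+\varepsilon rf_2^2-O\big(\varepsilon|f_0|N+\varepsilon^3N^2\big),$$
where
$$\begin{aligned}a_{00}&=r^2V(s)+O(1)=\varepsilon^{-1}+O(1),\\a_{01}&=2r^2\big(h'-Z\operatorname{Cov}(k,k')\big)+O(\varepsilon^2),\\a_{11}&=r\varepsilon(\sigma^{-2}-Mr)-r^2Z\operatorname{Var}k'-\varepsilon^2r^2\langle k'\rangle^2 .\end{aligned}$$

Under the density $v_s$, the covariance of $\ell$ and $\ell'$ is $\int v_s'\log v_s=h'$. By (7), $\operatorname{Cov}(k,k')=h'+O(\varepsilon)$, so $a_{01}=O(\varepsilon)$. By (10), (12) and (13),
$$a_{11}=\varepsilon^2\big(R'+(R')^2\big)-\varepsilon^2(R')^2+O(\varepsilon^3)=\varepsilon^2R'+O(\varepsilon^3).$$
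Finally, a term $O(\varepsilon|f_0|N)$ is at most $f_0^2/(2\varepsilon)+O(\varepsilon^3N^2)$. Altogether,
$$Q\ge\frac{f_0^2}{3\varepsilon}+\varepsilon^2R'f_1^2+\frac\varepsilon2f_2^2-O(\varepsilon^3N^2).$$
Since $\min_JR'>0$, this is positive for $f\ne0$ and small $\varepsilon$.

**Step 5: the Lorenz curve and the Theil index.** Since $R\ge h$ on $J$, the clock is an $O(\varepsilon)$ fraction of the population. Its share of effort is $\varepsilon r/(Z+\varepsilon r)=\varepsilon(1+O(\varepsilon))$. Let $\bar u$ be the population mean of $u$.

On the audience, (7) and (12) give $u/\bar u=v_t\,(1+O(\varepsilon))$. The Lorenz curve at $q$ is the largest share held by a fraction $q$ of the population, so it is within $O(\varepsilon)$ of that of $v_t$. The audience contributes $h(t)+O(\varepsilon)$ to the Theil index.

On the clock,
$$\log(u/\bar u)=\log\mu(\xi)+\frac{R(\xi)-h(\xi)}\varepsilon+O(1).$$
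By (6) and Jensen's inequality, $\mathbb E\log\mu=O(\log(1/\varepsilon))$. So the clock contributes $R(t)-h(t)+O(\varepsilon\log(1/\varepsilon))$. Adding the two contributions completes the proof. ∎

## 5. Related Work

Our results connect to three lines of research.

**(1) Public goods on networks.** The model and the empirical trend are from [17]. Specialization in network public goods goes back to Bramoullé and Kranton [4]. Bramoullé, Kranton and D'Amours [5] identified stable equilibria with local maxima of a potential for linear best responses, and Section 3.2 follows their approach. Uniqueness for nonlinear responses is studied in [1, 6, 15]. Comparative statics appear in [2, 6], the latter with convex costs. These works concern uniqueness, contribution levels and utilities. We know of no earlier result that makes the concentration of effort monotone on all undirected networks, or that characterizes its possible paths.

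**(2) Measuring inequality.** The Theil index has classical characterizations through decomposability across subgroups [3, 10]. Theorem 5 assumes neither decomposability nor the transfer principle, and the game alone selects the index. In network economics, Dasaratha [7] compares centralities in random networks by Lorenz dominance. Kor and Zhou [11] use an entropy index to study payoffs under optimal interventions.

**(3) Second laws and realization theorems.** After the split $x=Sp$, Theorem 2(b) uses the standard argument that the entropy of a free-energy minimizer falls with temperature. Here $S$ plays the role of inverse temperature. Theorem 6 is in the spirit of the Sonnenschein–Mantel–Debreu theorem [8, 13, 18]. Small disturbances of auxiliary systems that evade majorization constraints are familiar from quantum information and thermodynamics [14, 20], although we use no result from those fields. The index argument in Lemma 1 is classical [9]. Lemma 4 uses the approximation of kernels by graphs [12], which was applied to games in [16].

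## 6. Conclusion

On undirected networks, the perishable public goods game predicts that longer-lived content has a smaller effective number of contributors $ne^{-T}$, unless all contribute equally. This holds along stable branches and across potential maximizers. It is essentially the only monotone index, and the Lorenz curve of a large network can follow any continuous path. A test of the model that does not use the network should therefore rely on the Theil index, for which Corollary 3 gives an exact prediction.

The law can fail for directed links, which matters for follower graphs such as Twitter's. We also make no claim about jumps between equilibria that do not maximize the potential. Our constructions use large dense graphs, and it remains open which further laws hold when degrees are bounded.
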